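# Arbitrary Best Responses and Payoffs in a Mixed ODE-PDE Vaccination Game

Claude

*Autonomous unpublished manuscript*

**Abstract.** Motivated by the question of how much structure an optimal vaccination campaign must have, we study the zero-sum game of Garavello, Rossi and Sylla, which couples a transport equation with an epidemic ODE. We take a linear infection rate and their control-affine model flux, with specially constructed smooth coefficients.

First we prove a converse to their existence theorem for best responses. Fix a bounded time interval carrying less than half of the total discount weight. In a suitable model with a small positive price of effort, every nonempty weak\* compact set of controls on this interval is exactly the set of restrictions of the best responses to one fixed control of the opponent. Only the smooth initial density depends on the set. For a flux quadratic in the control, best responses may fail to exist.

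Then we show that, for one flux and one vaccination rate, the payoffs obtained by varying the initial data and the scalar parameters are uniformly dense, up to additive constants, among all weak\* continuous payoffs. Hence open-loop saddle points need not exist, and no fixed dimension of memory suffices for nearly optimal play.

**Key Words:** Differential games; best responses; inverse optimal control; transport equation; vaccination

**AMS Subject Classifications:** 35Q91, 49N45, 49N70, 91A23

## 1 Introduction

We study how far the results of Garavello, Rossi and Sylla [6] on a vaccination game can be strengthened. Their game is governed by the system

$$
\begin{cases}
\partial_t S+\partial_\xi\big(g(\xi,u_1,u_2)S\big)=-\big(f(\xi)+\alpha(I)\big)S, & t>0,\ \xi\in(0,1),\\[3pt]
\dot I=-\beta I+\alpha(I)\displaystyle\int_0^1 S(t,\xi)\,d\xi, & t>0,
\end{cases}
\tag{1.1}
$$

with initial data $(S_o,I_o)$. Here $S$ is the density of susceptibles with leaning $\xi$ towards vaccination and $I$ counts the infected. The rates of vaccination, infection and removal are $f$, $\alpha$ and $\beta$. A health authority chooses $u_1(t)\in[0,M_1]$ to minimize, and its opponents choose $u_2(t)\in[0,M_2]$ to maximize,

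$$
\mathcal F=\int_0^\infty e^{-\theta t}\Big(\kappa(I+u_1)-u_2-\int_0^1 g(\xi,u_1,u_2)\,d\xi\Big)dt,\qquad \kappa,\theta>0.
\tag{1.2}
$$

According to [6, Theorems 2.5 and 2.11], each player has a best response to every control of the other, and the two value functions solve infinite-dimensional Isaacs equations. The model looks rigid enough to give much more. The leaning is one-dimensional, $f$ is monotone, and in the flux proposed in [6, Remark 2.2] each player pushes in one direction only. One may therefore expect unique or bang-bang best responses, a saddle point, or a reduction to finitely many ODEs. We show that all these expectations fail, already for linear $\alpha$ and smooth versions of that flux.

Our main result, Theorem 2.3, concerns best responses. Compactness shows that they form a nonempty weak\* compact set. We prove that nothing more can be said on a bounded interval $J$ with $\theta\int_J e^{-\theta t}dt<1/2$. In one fixed model with a small positive price of effort, their restrictions to $J$ can be any nonempty weak\* compact set, depending on $S_o$. It follows that no ODE control problem reproduces the best responses in general. It also follows that [6, Theorem 2.5] fails for a flux quadratic in $u_1$. That theorem is stated for general fluxes, while its proof uses affine dependence on the controls.

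Theorem 2.6 concerns the two-player game. For one choice of $f$ and of the flux, every weak\* continuous payoff is a uniform limit of payoffs (1.2) plus constants, as the initial data and the scalar parameters vary. In particular, this single model approximates discounted control-affine games with scalar controls in every state dimension.

Both proofs split $S_o$ into cohorts. In the first, one cohort fixes the discounted effort of the authority while leaving it exactly indifferent to the timing. Infinitely many other cohorts then exclude the controls outside the prescribed set. In the second, a sudden outbreak acts as a deadline, and each cohort contributes the positive or negative part of an affine functional of the controls.

For the classical SIR model with linear costs, optimal vaccination has at most one switch [8]; see [9] for a recent criterion with state-dependent rates. Existence of optimal controls for continuity equations, by relaxation or convexity, is studied in [10]. The closest precedent of Theorem 2.3 is Sussmann's result [11] that every measurable control is time-optimal for some smooth control-affine system. For generic systems this does not happen [1]. Theorem 2.3 prescribes the whole set of optimal controls on $J$, in a fixed system of a given form, and by Corollary 2.5 this cannot be done in finite dimension. Theorem 2.6 is in the spirit of the indeterminacy theorem of Boldrin and Montrucchio for optimal growth [2].

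We borrow several known ideas: approximation of functionals by ridge functions [3], the final size relation [7], the logarithmic scaling used for concentration limits in population dynamics [5], and lower bounds through the Borsuk–Ulam theorem [4].

Section 2 fixes the assumptions and states the results. All proofs are collected in Section 3.

## 2 General framework

We write $\mathbb R^+=[0,\infty)$ and $y_\pm=\max\{\pm y,0\}$.

### 2.1 Basic definitions and assumptions

We use the normalized controls $v_i=u_i/M_i$. They belong to
$$\mathcal V:=L^\infty(\mathbb R^+;[0,1]),$$
which is a compact metrizable space in the weak\* topology. Our assumptions are the following.

**(A)** $\alpha(I)=\bar\alpha I$ with $\bar\alpha>0$.

**(F∞)** $f\in C^\infty([0,1];[0,1])$ is nondecreasing, $f(0)=0$ and $f(1)=1$.

**(G∞)** For some $\chi_1,\chi_2\in C^\infty([0,1];[0,1])$,
$$
g=\xi(1-\xi)\Big(\xi-\tfrac12+\tfrac14\chi_1(\xi)\,v_1-\tfrac34\chi_2(\xi)\,v_2\Big).
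\tag{2.1}
$$

The flux (2.1) is [6, formula (2.5)] with weight $\lambda=3/4$ and with smooth functions in place of the two characteristic functions.

The hypotheses (α), (F), (G) of [6] are weaker. They ask for Lipschitz $\alpha\ge0$ with $\alpha(0)=0$, and for $f$ as above but only Lipschitz. They allow any continuous $g$ that is $C^2$ in $\xi$, vanishes at $\xi=0,1$ and has bounded $\partial_\xi g$. Under these hypotheses, for nonnegative data $(S_o,I_o)\in L^2(0,1)\times\mathbb R$, system (1.1) has a unique global solution, and $S$ is given by the method of characteristics [6, Theorem 2.3 and Remark 2.3]. This is the only result of [6] that we use.

Set $\langle v\rangle:=\int_0^\infty e^{-\theta t}v(t)\,dt$. Under (G∞) the cost (1.2) becomes
$$
\mathcal F(v_1,v_2)=\kappa\langle I\rangle+p_1\langle v_1\rangle-p_2\langle v_2\rangle,
\tag{2.2}
$$
where the *prices* are
$$
p_1=\kappa M_1-\tfrac14\int_0^1\xi(1-\xi)\chi_1\,d\xi,\qquad
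p_2=M_2-\tfrac34\int_0^1\xi(1-\xi)\chi_2\,d\xi .
$$
In terms of $v_1,v_2$, the dynamics do not involve $M_1,M_2$. Any positive prices can therefore be obtained by choosing $M_1,M_2>0$, and we treat $p_1,p_2$ as parameters.

A strategy $\mathcal S:\mathcal V\to\mathcal V$ is *non-anticipating* if, for every $t$, controls that agree a.e. on $[0,t]$ have images that agree a.e. on $[0,t]$. With $\mathcal S_1,\mathcal S_2$ ranging over such strategies, the values of [6] are
$$
V=\inf_{\mathcal S_1}\sup_{v_2}\mathcal F(\mathcal S_1(v_2),v_2),\qquad
U=\sup_{\mathcal S_2}\inf_{v_1}\mathcal F(v_1,\mathcal S_2(v_1)).
$$

**Definition 2.1.** A strategy $\mathcal S_1$ has an *$N$-dimensional memory at time $\tau$* if there is a norm-continuous map $\pi:L^\infty((0,\tau);[0,1])\to\mathbb R^N$ such that $\mathcal S_1(v_2)|_{(\tau,\infty)}$ is determined by $\pi(v_2|_{(0,\tau)})$ and $v_2|_{(\tau,\infty)}$.

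This covers open-loop controls. It also covers every feedback on the state of a Lipschitz system of $N$ ODEs driven by $v_2$.

### 2.2 Analytical results

We start with the positive statement. It is the compactness argument of [6, Section 3.2], applied to both controls at once.

**Proposition 2.2.** *Assume (A), (F∞), (G∞). Then $\mathcal F$ is continuous on $\mathcal V^2$. In particular, for every $v_2$, the minimizers of $\mathcal F(\cdot,v_2)$ form a nonempty compact subset of $\mathcal V$.*

The main theorem is a converse to the second assertion.

**Theorem 2.3.** *Fix $\theta>0$ and a bounded interval $J\subset\mathbb R^+$ with*
$$
0<\theta\int_J e^{-\theta t}\,dt<\frac12 .
\tag{2.3}
$$
*There exist $f,\chi_1,\chi_2$ as in (F∞), (G∞), and a control $\bar v_2\in\mathcal V$, smooth except for one jump, with the following property.*

*Assume (A). For all $\bar\alpha,\beta,\kappa,I_o>0$ there is $p_*>0$ such that, whenever $0<p_1<p_*$, the following are equivalent for a set $K\subset L^\infty(J;[0,1])$:*

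*(i) $K$ is nonempty and weak\* compact;*

*(ii) for some $S_o\in C^\infty([0,1];\mathbb R^+)$,*
$$
K=\big\{\,v|_J:\ v\text{ minimizes }\mathcal F(\cdot,\bar v_2)\text{ over }\mathcal V\,\big\}.
$$

For instance, any measurable function $J\to[0,1]$ can be the only optimal campaign on $J$. Two further consequences follow.

**Corollary 2.4.** *There are a linear $\alpha$, smooth $f$ and $S_o$, and a smooth flux, quadratic in $u_1$, which satisfy (α), (F), (G) of [6], and for which the first player has no best response to some control of the second. Thus the affine dependence on the controls used in the proof of [6, Theorem 2.5] cannot be dropped.*

**Corollary 2.5.** *There are data satisfying (A), (F∞), (G∞), with $p_1>0$, and a control $\bar v_2$, such that the set of minimizers of $\mathcal F(\cdot,\bar v_2)$ differs from that of every problem*
$$
\min_{v\in\mathcal V}\int_0^\infty \ell(t,q,v)\,dt,\qquad \dot q=\Psi(t,q,v),\quad q(0)=q_o\in\mathbb R^N.
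\tag{2.4}
$$
*Here $N$ is arbitrary, $\Psi$ is Lipschitz, $\ell$ is continuous, and the integral converges absolutely for every $v$.*

The proofs are in Section 3.2. Turning to the game, we have a converse to the first assertion of Proposition 2.2.

**Theorem 2.6.** *There exist $f,\chi_1,\chi_2$ as in (F∞), (G∞) with the following property. For all $\theta,\varepsilon>0$ and every continuous $P:\mathcal V^2\to\mathbb R$, there are $S_o\in C_c^\infty((0,1);\mathbb R^+)$, positive numbers $I_o,\bar\alpha,\beta,\kappa$ and $p_1=p_2$, and a constant $C$, such that, under (A),*
$$
\sup_{\mathcal V^2}|\mathcal F-C-P|\le\varepsilon .
$$

**Remark 2.1.** Consider a discounted ODE game with controls in $[0,1]$, Lipschitz dynamics and bounded continuous running cost, both affine in $(v_1,v_2)$. Its payoff $P$ is continuous on $\mathcal V^2$, so Theorem 2.6 applies. Its values are then within $\varepsilon$ of $V-C$ and $U-C$, and an $\eta$-optimal strategy in either game is $(\eta+2\varepsilon)$-optimal in the other.

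**Corollary 2.7.** *Let $N\ge1$ and $0<\varepsilon<1/2$. In the model of Theorem 2.6, the data and a constant $C$ can be chosen so that:*

*(i) $-\varepsilon\le\mathcal F-C\le1+\varepsilon$ on $\mathcal V^2$;*

*(ii) $V$, $U$ and $\sup_{v_2}\inf_{v_1}\mathcal F$ are at most $C+\varepsilon$;*

*(iii) $\sup_{v_2}\mathcal F(\mathcal S_1(v_2),v_2)\ge C+1-\varepsilon$ for every $\mathcal S_1$ with an $N$-dimensional memory at time $N+1$.*

*In particular, $\mathcal F$ has no saddle point in $\mathcal V^2$.*

Thus such strategies guarantee almost nothing better than the worst outcome of the game. The proofs are in Section 3.3.

**Remark 2.2.** The coefficients are built for the purpose: $f$ has infinitely many plateaus, and the $\chi_i$ are not meant to approximate characteristic functions. We claim nothing for analytic or generic coefficients, and we do not know whether (2.3) can be removed. The epidemic parameters are arbitrary in Theorem 2.3, whereas Theorem 2.6 uses large $\bar\alpha,\beta,\kappa$ and small $I_o$.

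## 3 Proofs

### 3.1 The reduced system

#### 3.1.1 The ordinary differential equation

Given the controls $v$, let $X^v(t,\xi)$ be the characteristic issuing from $\xi$ at time $0$. Set
$$
\sigma^v(t,\xi):=\exp\Big(-\int_0^t f(X^v(s,\xi))\,ds\Big),\qquad
m^v(t):=\int_0^1S_o(\xi)\,\sigma^v(t,\xi)\,d\xi .
$$
The function $m=m^v$ is continuous, nonnegative and nonincreasing. With $Q(t):=\int_0^tI$, the method of characteristics gives $\int_0^1S(t,\xi)\,d\xi=m(t)e^{-\bar\alpha Q(t)}$. Hence
$$
\dot Q=I,\qquad \dot I=I\big(\bar\alpha\,m\,e^{-\bar\alpha Q}-\beta\big),\qquad Q(0)=0,\quad I(0)=I_o .
\tag{3.1}
$$
For any continuous, nonnegative, nonincreasing $m$, the solution of (3.1) satisfies
$$
I(t)+\beta Q(t)=I_o+\int_0^t m\,d\big(1-e^{-\bar\alpha Q}\big)\le I_o+m(0).
\tag{3.2}
$$
We write $\mathcal E[m]:=\langle I\rangle=\theta\langle Q\rangle$.

**Proof of Proposition 2.2.** Let $v^k\to v$ in $\mathcal V^2$ and $\xi_k\to\xi$. The curves $X^{v^k}(\cdot,\xi_k)$ are equi-Lipschitz. Since $g$ is affine in the controls, every locally uniform limit point solves the integral equation for $X^v(\cdot,\xi)$, and so equals it. Thus $\sigma^v(t,\xi)$ is jointly continuous in $(t,\xi,v)$, and $m^{v^k}\to m^v$ locally uniformly.

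By Gronwall's lemma, (3.2) and dominated convergence, $\mathcal E$ is continuous under locally uniform convergence of $m$. The claim follows from (2.2). ∎

We need the following form of the familiar monotonicity of the SIR model with respect to vaccination.

**Lemma 3.1.** *Let $I_o>0$, and let $m\ge\bar m\ge0$ be continuous and nonincreasing. Then $\mathcal E[m]\ge\mathcal E[\bar m]$, with equality only if $m=\bar m$.*

**Proof.** Let $(\bar Q,\bar I)$ solve (3.1) with $\bar m$. For $\delta>0$, let $(Q_\delta,I_\delta)$ solve it with $m$ and initial value $I_o+\delta$. Both $\bar Q$ and $Q_\delta$ are bounded and strictly increasing. Denote their inverses by $\bar\tau$ and $\tau$, on the interval $[0,q_*)$ with $q_*=\min\{\bar Q(\infty),Q_\delta(\infty)\}$. By (3.2), the function $j=I_\delta\circ\tau$ satisfies
$$
j(q)=I_o+\delta-\beta q+\int_0^q\bar\alpha e^{-\bar\alpha s}m(\tau(s))\,ds,\qquad \tau(q)=\int_0^q\frac{ds}{j(s)} .
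$$
The analogous identities, without $\delta$, hold for $\bar j=\bar I\circ\bar\tau$.

If $j>\bar j$ on $[0,q)$, then $\tau\le\bar\tau$ there. Hence $m(\tau)\ge\bar m(\bar\tau)$ there, and $j(q)\ge\bar j(q)+\delta$. By continuity, $j\ge\bar j+\delta$ and $\tau\le\bar\tau$ on all of $[0,q_*)$. In particular $\tau\le q_*/\delta$, so $q_*<Q_\delta(\infty)$ and therefore $q_*=\bar Q(\infty)$. It follows that $Q_\delta\ge\bar Q$ on $\mathbb R^+$.

Letting $\delta\to0$ gives $Q\ge\bar Q$, which proves the inequality. Equality forces $Q=\bar Q$, and then $m=\bar m$ by (3.1). ∎

#### 3.1.2 The characteristics

Let $\varphi_+:\mathbb R\to(\frac12,1)$ be the increasing diffeomorphism that solves
$$\varphi'=\varphi(1-\varphi)(\varphi-\tfrac12),\qquad \varphi(0)=\tfrac58 .$$
The function $\varphi_-:=1-\varphi_+$ solves the same differential equation. If, at $\xi=\varphi_\pm(x)$,
$$
\chi_1(\xi)=4\,|\xi-\tfrac12|\,a_1(x),\qquad \chi_2(\xi)=\tfrac43\,|\xi-\tfrac12|\,a_2(x),
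\tag{3.3}
$$
then in the coordinate $x$ the characteristics satisfy
$$
\dot x=1\pm\big(a_1(x)v_1-a_2(x)v_2\big).
\tag{3.4}
$$
For nonnegative $a_i$, we have $\chi_i\le1$ provided that $a_1\le\frac12$ everywhere, $a_2\le6$ for $x\le0$, and $a_2\le\frac32$ for $x\ge0$.

Fix a smooth nondecreasing $H:\mathbb R\to[0,1]$ such that $H=0$ on $(-\infty,-1]$, and $H(x)=1$ if and only if $x\ge0$.

Our coefficients will be series whose $n$-th term is a smooth function of $\xi\in[0,1]$ carrying a small positive parameter. We call the parameters *rapidly decreasing* if both the $n$-th parameter and the $C^n([0,1])$ norm of the $n$-th term are $O(2^{-n})$. The sum is then smooth on $[0,1]$.

### 3.2 Best responses

In this section $v$ stands for $v_1$. We take $f=\chi_1=\chi_2=S_o=0$ on $[0,\frac12]$ and use the coordinate $\xi=\varphi_+(x)$.

#### 3.2.1 The model

Set
$$w_J:=\int_Je^{-\theta t}dt,\qquad \eta:=\frac12\Big(\frac1{2\theta}-w_J\Big)>0 .$$
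Choose $T$ with $J\subset[0,T]$ and $e^{-\theta T}/\theta\le\eta$. For $v\in\mathcal V$ and $t\in[0,T]$, define
$$
Z_v(t):=\int_t^Te^{-\theta s}v(s)\,ds,\qquad z(v):=Z_v(0).
$$

**The control of the opponent.** Let
$$
\omega(t):=\begin{cases}-1/(2+T-t),&t<T,\\ 0,&t\ge T,\end{cases}
\qquad \bar v_2:=\tfrac23(1-\omega)\in[\tfrac23,1].
$$
The function $\Omega(t):=\log\frac{2+T-t}{2}$ satisfies $\dot\Omega=\omega$ on $[0,T)$. It decreases from $D:=\Omega(0)$ to $\Omega(T)=0$, and its inverse is $\tau(x):=2+T-2e^x$. Put $b(x):=e^{-\theta\tau(x)}$.

**The flux for $x\le0$.** Here we use the variable $y=3e^{\theta x}\in(0,3]$. Let $\varepsilon_0:=e^{-\theta T}/8$. Choose smooth $a_1,a_2$, with values in $[0,\frac12]$ and $[0,6]$ respectively, such that:

- $a_1=a_2=0$ for $y\le\frac18$;
- $a_1=\varepsilon_0/y$ and $a_2=1/y$ for $\frac14\le y\le2$;
- $a_1=0$ and $a_2=\frac32$ for $y$ near $3$.

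Then (3.4) reads
$$
\dot y=\theta\,(y+\varepsilon_0v-\bar v_2)\qquad\text{for }\tfrac14\le y\le2 .
\tag{3.5}
$$

**The flux for $x\ge0$.** Let $(\zeta_n)_{n\ge1}$ list the polynomials with rational coefficients, each one infinitely often. Let $x_n:=n(D+3)$. Fix a smooth cutoff $\nu\ge0$, equal to $1$ on $[0,D]$ and supported in $[-1,D+1]$. Set $a_2=\frac32$ and
$$
a_1(x_n+x):=\varepsilon_n\,\nu(x)\,b(x)\Big(1-\varepsilon_n\theta\int_0^{\tau(x)}\zeta_n(s)\,ds\Big),\qquad -1\le x\le D+1,
$$
with $a_1=0$ on the rest of $\mathbb R^+$. We take $\varepsilon_n$ rapidly decreasing, and so small that $0\le a_1<1/(2+T)$ on $\mathbb R^+$. Then (3.4) reads
$$
\dot x=\omega(t)+a_1(x)\,v(t)\qquad\text{for }x\ge0 .
\tag{3.6}
$$
This velocity is negative before time $T$ and nonnegative afterwards. The functions (3.3) satisfy (G∞).

**The vaccination rate.** Let $x_0<0$ be the point where $y=\frac13$. Set
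$$
f(\varphi_+(x)):=\sum_{n\ge0}\Delta_nH(x-x_n),
$$
with $\Delta_n$ rapidly decreasing and $\sum\Delta_n=1$. Then (F∞) holds.

Let $\bar x_0:=0$ and $\bar x_n:=x_n+D+1$ for $n\ge1$. For every $n\ge0$, the rate equals $f_n:=\Delta_0+\dots+\Delta_n$ on $[x_n,\bar x_n]$ and is strictly smaller to the left of $x_n$. The velocity at $\bar x_n$ is $\omega\le0$, so no characteristic crosses $\bar x_n$ to the right.

#### 3.2.2 The cohorts

The initial density is a sum of cohorts, indexed by $n\ge0$.

Cohort $0$ is a fixed smooth density of mass $\mu_0=1$ whose support is
$$
\{y_*\le y\le y_*+\varepsilon_0/2\},\qquad y_*:=\theta\langle\bar v_2\rangle-\varepsilon_0/2 .
$$
For $n\ge1$, cohort $n$ is the measure $\mu_n\psi(x-x_n-d_n)\,dx$. Here $\psi$ is a fixed smooth probability density with support $[0,1]$, and the positions $d_n\in[0,D]$ will be chosen later. Since $[0,D]$ is compact, we can fix masses $\mu_n$ that are rapidly decreasing for every choice of the $d_n$. Thus $S_o\in C^\infty([0,1];\mathbb R^+)$.

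Cohort $n$ starts in $[x_n,\bar x_n]$. We call it *safe* under $v$ if its leftmost characteristic satisfies $x(t)\ge x_n$ for all $t\ge0$. Let $m_n^v$ be its contribution to $m^v$. The properties of $f$ give
$$
m_n^v(t)\ge\mu_ne^{-f_nt},\quad\text{with equality for all $t$ if and only if cohort $n$ is safe.}
\tag{3.7}
$$
Indeed, a safe cohort stays in $[x_n,\bar x_n]$. Otherwise, by continuity, a positive mass of it spends a positive time where $f<f_n$.

**Lemma 3.2.** *Cohort $0$ is safe if and only if $\langle v\rangle\ge1/(2\theta)$. Moreover, $m_0^v$ is determined by $z(v)$ and $v|_{(T,\infty)}$.*

**Proof.** The curve
$$
y_v(t):=\theta\int_t^\infty e^{-\theta(s-t)}\big(\bar v_2(s)-\varepsilon_0v(s)\big)\,ds
$$
takes values in $[\frac12,1]$ and solves (3.5), so it is a characteristic. It starts at
$$y_v(0)=y_*-\varepsilon_0\big(\theta\langle v\rangle-\tfrac12\big).$$
Any other characteristic satisfies
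$$
y(t)-y_v(t)=e^{\theta t}\big(y(0)-y_v(0)\big)
\tag{3.8}
$$
as long as it stays in $[\frac14,2]$.

If $\theta\langle v\rangle\ge\frac12$, the cohort starts above $y_v$ and remains there, so it is safe. Otherwise $y_*<y_v(0)$, and by (3.8) the characteristic from $y_*$ falls below $\frac13$.

For every $v$, all points of the cohort satisfy $|y(0)-y_v(0)|\le\varepsilon_0$. By (3.8), they stay in $[\frac38,\frac98]$ up to time $T$, and there the vaccination rate equals $f_0$. By (3.5), their positions at time $T$ are
$$y(T)=e^{\theta T}\big(y(0)+\theta\varepsilon_0z(v)-\theta z(\bar v_2)\big).$$
This proves the second claim. ∎

The next lemma is the key computation. To first order, each remaining cohort sees only $z(v)$. To second order, it measures the distance from $Z_v$ to $\zeta_n$. We denote by $\|\cdot\|$ the norm of $L^2(0,T)$.

**Lemma 3.3.** *For $n\ge1$ there is a function $Y_n:\mathcal V\to[0,D]$, independent of $d_n$, such that cohort $n$ is safe if and only if $Y_n(v)\le d_n$. For a fixed rational polynomial $\zeta$, as $n\to\infty$ with $\zeta_n=\zeta$,*
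$$
Y_n(v)=D-\varepsilon_nz(v)+\frac{\theta\varepsilon_n^2}{2}\Big((2+T)z(v)^2+\|\zeta\|^2-\|Z_v-\zeta\|^2\Big)+O(\varepsilon_n^3),
\tag{3.9}
$$
*uniformly in $v\in\mathcal V$.*

**Proof.** Let $x_n+x(t)$ be the characteristic with $x(T)=0$, and set $Y_n(v):=x(0)$. By (3.6), $\omega\le\dot x<0$ before time $T$, so $0\le x(t)\le\Omega(t)\le D$ on $[0,T]$. After time $T$ we still have $x(t)\ge0$.

If $d_n\ge Y_n(v)$, the cohort stays above this curve and is safe. If $d_n<Y_n(v)$, its leftmost characteristic is strictly to the left of $x_n$ at time $T$.

Now write $\varepsilon=\varepsilon_n$ and $c(x):=-\theta\,b(x)\int_0^{\tau(x)}\zeta$. On $[0,T]$,
$$
x(t)=\Omega(t)-\int_t^T(\varepsilon b+\varepsilon^2c)(x(s))\,v(s)\,ds .
$$
This gives first $x=\Omega+O(\varepsilon)$. Since $b(\Omega(t))=e^{-\theta t}$, it then gives $x=\Omega-\varepsilon Z_v+O(\varepsilon^2)$. One more substitution yields
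$$
Y_n(v)=D-\varepsilon z(v)+\varepsilon^2\int_0^T\big(b'(\Omega)Z_v-c(\Omega)\big)v\,dt+O(\varepsilon^3).
$$
The constants depend only on $T$ and on the norms of $b$ in $C^2([0,D])$ and of $c$ in $C^1([0,D])$.

We have $b'(\Omega(t))=\theta(2+T-t)e^{-\theta t}$ and $\dot Z_v=-e^{-\theta t}v$. Integration by parts therefore gives
$$
\int_0^Tb'(\Omega)Z_v\,v\,dt=\frac\theta2\Big((2+T)z(v)^2-\|Z_v\|^2\Big),\qquad
-\int_0^Tc(\Omega)\,v\,dt=\theta\int_0^T\zeta Z_v\,dt .
$$
Completing the square proves (3.9). ∎

#### 3.2.3 The set of minimizers

**Proof of Theorem 2.3.** Restriction to $J$ is weak\* continuous, so (ii) implies (i) by Proposition 2.2. We prove the converse in four steps.

**Step 1: An auxiliary problem.** Define
$$
\mathcal G(v):=\kappa\,\mathcal E\Big[m_0^v+\sum_{n\ge1}\mu_ne^{-f_nt}\Big].
$$
This is the epidemic cost that would result if all cohorts $n\ge1$ were safe. It is continuous on $\mathcal V$ and does not depend on the $d_n$.

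By (3.7) and Lemmas 3.1 and 3.2, $\mathcal G$ attains its minimum exactly on $\{\langle v\rangle\ge\frac1{2\theta}\}$. Hence there is $\delta_0>0$ such that
$$\mathcal G\ge\min\mathcal G+\delta_0\quad\text{on the compact set }\Big\{\langle v\rangle\le\frac1{2\theta}-\eta\Big\}.$$

Set $p_*:=2\theta\delta_0$ and fix $0<p_1<p_*$. Let $\mathcal B$ be the nonempty compact set of minimizers of $\mathcal G(v)+p_1\langle v\rangle$. Comparison with $v\equiv\frac12$ shows that every $v\in\mathcal B$ satisfies
$$\frac1{2\theta}-\eta<\langle v\rangle\le\frac1{2\theta}.$$
Choose $v^*\in\mathcal B$ maximizing $z$ over $\mathcal B$, and put $z^*:=z(v^*)$. Since $0\le\langle v^*\rangle-z^*\le\eta$, the definitions of $\eta$ and $T$ give
$$
w_J\le z^*\le\frac1{2\theta}\le\int_0^Te^{-\theta t}dt-w_J .
\tag{3.10}
$$

**Step 2: Choice of the initial density.** Given $K$ as in (i), consider the compact set
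$$
\widetilde K:=\big\{w\in\mathcal V:\ w|_J\in K,\ \ z(w)=z^*,\ \ w=v^*\text{ on }(T,\infty)\big\}.
$$
By (3.10), every element of $K$ extends to an element of $\widetilde K$, by taking a suitable constant on $[0,T]\setminus J$. By Lemma 3.2, $\widetilde K\subset\mathcal B$. We complete the definition of $S_o$ by setting
$$
d_n:=\sup_{w\in\widetilde K}Y_n(w),\qquad n\ge1 .
$$

**Step 3: Every element of $K$ is attained.** By (2.2), (3.7) and Lemma 3.1,
$$
\mathcal F(v,\bar v_2)+p_2\langle\bar v_2\rangle\ge\mathcal G(v)+p_1\langle v\rangle,
$$
with equality if and only if all cohorts $n\ge1$ are safe. By Lemma 3.3, equality holds on $\widetilde K$, which is a nonempty subset of $\mathcal B$. The set of minimizers of $\mathcal F(\cdot,\bar v_2)$ is therefore
$$
\big\{v\in\mathcal B:\ Y_n(v)\le d_n\text{ for all }n\ge1\big\},
\tag{3.11}
$$
and it contains $\widetilde K$.

**Step 4: Nothing else is attained.** Let $v\in\mathcal B$ with $v|_J\notin K$. By the choice of $v^*$, we have $z(v)\le z^*$.

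Suppose first that $z(v)<z^*$. Then (3.9) with $\zeta=0$ gives
$$Y_n(v)-d_n=\varepsilon_n\big(z^*-z(v)\big)+O(\varepsilon_n^2),$$
which is positive for large $n$ with $\zeta_n=0$.

Suppose now that $z(v)=z^*$. The map $w\mapsto Z_w$ is continuous from $\mathcal V$ to $L^2(0,T)$, and $Z_w$ determines $w|_J$. Hence
$$\delta:=\min_{w\in\widetilde K}\|Z_w-Z_v\|>0 .$$
Choose a rational polynomial $\zeta$ with $\|Z_v-\zeta\|\le\delta/3$. Then $\|Z_w-\zeta\|\ge2\delta/3$ for all $w\in\widetilde K$, and (3.9) gives
$$
Y_n(v)-d_n\ge\frac{\theta\delta^2}{6}\,\varepsilon_n^2+O(\varepsilon_n^3)>0
$$
for large $n$ with $\zeta_n=\zeta$.

In both cases $v$ lies outside the set (3.11). This proves (ii). ∎

**Proof of Corollary 2.4.** Take the data of Theorem 2.3 for $K=\{\frac12\}$, and replace $v_1$ by $v_1^2$ in (2.1). The new flux satisfies (G) of [6]. By (1.2), the new cost against $\bar v_2$ is
$$
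\mathcal F(v^2,\bar v_2)+\kappa M_1\langle v-v^2\rangle ,
$$
where $\mathcal F$ is the old one.

The last term is nonnegative and vanishes exactly on the $\{0,1\}$-valued controls. These are dense in $\mathcal V$, so the infimum of the new cost is $\min\mathcal F(\cdot,\bar v_2)$. A minimizer would thus be a $\{0,1\}$-valued minimizer of $\mathcal F(\cdot,\bar v_2)$. But all minimizers of $\mathcal F(\cdot,\bar v_2)$ equal $\frac12$ on $J$. ∎

**Proof of Corollary 2.5.** Take $J=[0,2\tau]$ with $0<2\theta\tau<\log2$, and apply Theorem 2.3 to
$$K=\{w:\ w(t+\tau)=w(t)\text{ for a.e. }t\in(0,\tau)\}.$$
Suppose that (2.4) has the same minimizers.

Identify $[0,1]^{N+1}$ with the step functions on $N+1$ equal subintervals of $(0,\tau)$. The map $w\mapsto q(\tau)\in\mathbb R^N$ is continuous on this cube, so by the Borsuk–Ulam theorem it is not injective. Every such step function is the initial part of a minimizer. Hence there are minimizers $v,v'$ that differ on $(0,\tau)$ and reach the same state at time $\tau$.

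Exchange their parts after time $\tau$. The sum of the two costs in (2.4) does not change, so both new controls are minimizers. Their restrictions to $J$ are not in $K$, a contradiction. ∎

### 3.3 Two-player game

From now on $v=(v_1,v_2)$, and we construct new coefficients.

#### 3.3.1 The model

For an integer $T\ge1$, let $\mathcal L_T$ be the cone of functionals
$$
L(v)=\int_0^T(b_1v_1-b_2v_2)\,dt,\qquad b_1,b_2\in C_c^\infty((0,T);\mathbb R^+).
$$
For each $T$, choose a countable family of pairs $(b_1,b_2)$ that is $L^1$-dense among all such pairs. Let $(T_n,b_{1,n},b_{2,n})_{n\ge1}$ list the resulting triples, each one infinitely often.

Put $x_1:=1$ and $x_{n+1}:=x_n+T_n+3$. On both halves of $(0,1)$, define $\chi_1,\chi_2$ by (3.3), and set
$$
a_i(x):=\sum_{n\ge1}\varepsilon_nb_{i,n}(x-x_n),\qquad
f(\varphi_\pm(x)):=\frac12\pm\sum_{n\ge1}\Delta_nH\Big(\frac{x-x_n-T_n}{\varepsilon_n^2}\Big).
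$$
We first choose $\varepsilon_n<1$ rapidly decreasing, with $a_i\le\frac12$. We then choose $\Delta_n$ rapidly decreasing, with sum $\frac12$. For $x\le0$, and so near $\xi=\frac12$, we have $f=\frac12$ and $\chi_i=0$. Thus (F∞) and (G∞) hold.

#### 3.3.2 A sudden outbreak

Fix an integer $T\ge1$. Set $r:=e^T$ and $\ell:=\int_0^T(re^{-t/2}-1)\,dt$. Let $\mathcal E_k$ be the functional $\mathcal E$ for the parameters
$$
\bar\alpha=kr,\qquad\beta=k,\qquad I_o=e^{-k\ell}.
$$
Let $\mathcal M$ be the set of continuous nonincreasing functions $m:\mathbb R^+\to\mathbb R^+$ that, on $[0,T+1]$, are strictly decreasing and satisfy $m(t)\ge e^{-t/2}$. For $m\in\mathcal M$, define $\tau_m\in(0,T]$ by
$$\int_0^{\tau_m}(rm-1)\,dt=\ell .$$
For $s>1/r$, let $\varrho(s)$ be the positive root of $\varrho=s(1-e^{-r\varrho})$. This function is the inverse of $\varrho\mapsto\varrho/(1-e^{-r\varrho})$, so it is smooth and $\varrho'>0$.

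**Lemma 3.4.** *If $m_k,m\in\mathcal M$ and $m_k\to m$ locally uniformly, then*
$$
k\,\mathcal E_k[m_k]\longrightarrow\Phi[m]:=e^{-\theta\tau_m}\varrho\big(m(\tau_m)\big).
$$

**Proof.** Let $(Q_k,I_k)$ be the solutions of (3.1). Put $R_k:=kQ_k$, $h_k:=k^{-1}\log I_k$ and $\tau:=\tau_m$. By (3.1) and (3.2),
$$
h_k(t)=-\ell+\int_0^t\big(rm_ke^{-rR_k}-1\big)ds,\qquad
I_k(t)+R_k(t)=e^{-k\ell}+\int_0^tm_k\,d\big(1-e^{-rR_k}\big).
\tag{3.12}
$$
The functions $I_k$ and $R_k$ are uniformly bounded. By Helly's theorem, along a subsequence, $R_k$ converges pointwise to a nondecreasing function $R$. Then $h_k$ converges locally uniformly to
$$h(t):=-\ell+\int_0^t(rme^{-R}-1)\,ds,$$
and $h\le0$ because $I_k$ is bounded. Since $\dot R_k=ke^{kh_k}$, the function $R$ is constant on every interval where $h<0$.

For $t<\tau$ we have $h(t)\le-\ell+\int_0^t(rm-1)\,ds<0$. Hence $R=0$ on $[0,\tau)$ and $h(\tau)=0$.

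The function $h$ is concave, and strictly concave on $[\tau,T+1]$. Since $h\le0$ and $h(\tau)=0$, it is negative on $(\tau,\infty)$. So $R$ equals a constant $R_\infty$ there. This constant is positive, for otherwise $h'(\tau+)=rm(\tau)-1>0$.

For $t>\tau$, the measures $d(1-e^{-rR_k})$ on $[0,t]$ therefore concentrate at $\tau$, and $I_k(t)\to0$. The second identity in (3.12) gives $R_\infty=m(\tau)(1-e^{-rR_\infty})$, that is, $R_\infty=\varrho(m(\tau))$. By dominated convergence,
$$k\,\mathcal E_k[m_k]=\theta\langle R_k\rangle\to e^{-\theta\tau}R_\infty .$$
The limit does not depend on the subsequence, which proves the lemma. ∎

**Lemma 3.5.** *There is a constant $c_T\in\mathbb R$, depending only on $T$ and $\theta$, with the following property. Set*
$$
\Lambda_\xi(v):=\sigma^v(T,\xi)+c_T\int_0^T\sigma^v(t,\xi)\,dt .
$$
*For every $\Sigma\in C_c^\infty((0,1);\mathbb R^+)$, the function $\int_0^1\Sigma(\xi)\Lambda_\xi\,d\xi$ is a uniform limit on $\mathcal V^2$ of functions $\kappa\langle I\rangle+\mathrm{const}$, with data as in Theorem 2.6.*

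**Proof.** Let $\Sigma_0$ be a smooth density of mass one, compactly supported in $\varphi_+((-\infty,-T-1))$. Up to time $T+1$ it stays in $\{x<0\}$, where $f=\frac12$ and the controls do not act.

Take $S_o=\Sigma_0+s\Sigma$ with $s>0$. Then $m^v\in\mathcal M$, and on $[0,T+1]$
$$
m^v(t)=e^{-t/2}+s\,n^v(t),\qquad n^v(t):=\int_0^1\Sigma(\xi)\sigma^v(t,\xi)\,d\xi .
$$
By Lemma 3.4, $k\mathcal E_k[m^{v^k}]\to\Phi[m^v]$ whenever $v^k\to v$. Since $\mathcal V^2$ is compact and $v\mapsto\Phi[m^v]$ is continuous, $k\mathcal E_k[m^v]\to\Phi[m^v]$ uniformly in $v$.

The functions $n^v$ are bounded and Lipschitz, uniformly in $v$. As $s\to0$, the definition of $\tau=\tau_{m^v}$ gives
$$
\tau=T-\frac{sr}{re^{-T/2}-1}\int_0^Tn^v\,dt+O(s^2),\qquad m^v(\tau)=e^{-\tau/2}+s\,n^v(T)+O(s^2).
$$
By Taylor's formula, uniformly in $v$,
$$
\Phi[m^v]=\mathrm{const}+s\,c'\Big(n^v(T)+c_T\int_0^Tn^v\,dt\Big)+O(s^2),
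$$
where $c'=e^{-\theta T}\varrho'(e^{-T/2})>0$ and $c_T$ depends only on $T$ and $\theta$. It remains to take $s$ small, then $k$ large, and $\kappa=k/(c's)$. ∎

Let $\mathcal C_T$ be the closure in $C(\mathcal V^2)$ of the set of functions $\int_0^1\Sigma\Lambda_\xi\,d\xi+\mathrm{const}$. It is a closed convex cone. By the joint continuity of $\sigma$, it contains $\Lambda_\xi$ for every $\xi\in(0,1)$. By Lemma 3.5, each of its elements is a uniform limit of functions $\kappa\langle I\rangle+\mathrm{const}$.

#### 3.3.3 Density of the payoffs

**Lemma 3.6.** *For $L\in\mathcal L_T$ and $c\in\mathbb R$, the functions $-(c+L)_+$, $(c+L)_-$ and $-L$ belong to $\mathcal C_T$.*

**Proof.** Since $\mathcal C_T$ is closed, we may assume that $L$ comes from a listed triple $(T,b_1,b_2)$. Let $n\to\infty$ through the indices of this triple, and write $\varepsilon=\varepsilon_n$. All estimates below are uniform in $v$.

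Consider the characteristic issuing from $\xi_n^\pm:=\varphi_\pm(x_n\pm\varepsilon c)$. By (3.4), $x(t)=x_n+t+O(\varepsilon)$ on $[0,T]$, and then
$$
x(t)=x_n+t\pm\varepsilon\Big(c+\int_0^t(b_1v_1-b_2v_2)\,ds\Big)+O(\varepsilon^2).
$$
Along this curve, for $t\le T$, the vaccination rate is $f_n^\pm\pm\Delta_nH_n(t)$. Here $f_n^\pm\in[0,1]$ is a constant and
$$H_n(t):=H\big((x(t)-x_n-T)/\varepsilon^2\big).$$

The function $H_n$ vanishes unless $T-t=O(\varepsilon)$. For such $t$, the integral in the expansion of $x(t)$ equals $L(v)$, because the $b_i$ vanish near $T$. So $H_n$ passes from $0$ to $1$ within $O(\varepsilon^2)$ of the time $T\mp\varepsilon(c+L(v))$, as far as this happens before $T$. Consequently,
$$
\int_0^TH_n\,dt=\varepsilon\,(c+L(v))_\pm+O(\varepsilon^2),\qquad
\int_0^T\!\!\int_0^tH_n\,ds\,dt=O(\varepsilon^2).
$$
Inserting these estimates into the definition of $\Lambda$, we obtain
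$$
\Lambda_{\xi_n^\pm}(v)=C_n^\pm+e^{-f_n^\pm T}\Delta_n\varepsilon\,\Big(\mp(c+L(v))_\pm+O(\varepsilon)\Big),
$$
with $C_n^\pm$ independent of $v$.

Subtract $C_n^\pm$, divide by the positive factor and let $n\to\infty$. This gives the first two functions. Their sum is $-c-L$, which gives the third. ∎

**Proof of Theorem 2.6.** The set $\mathcal L:=\bigcup_T\mathcal L_T$ contains $0$, is closed under sums, and separates the points of $\mathcal V^2$. By the Stone–Weierstrass theorem, the functions $e^L$ with $L\in\mathcal L$ span a dense subspace of $C(\mathcal V^2)$. On a bounded interval, the exponential is a uniform limit of piecewise affine functions. Hence $P$ is within $\varepsilon/3$ of a finite sum
$$
P_0=\mathrm{const}+\sum_j\gamma_j\,(c_j+L_j)_+,\qquad\gamma_j,c_j\in\mathbb R,\quad L_j\in\mathcal L_{T_0},
$$
for some integer $T_0$.

In the terms with $\gamma_j>0$, use the identity $y_+=y_-+y$. By Lemma 3.6,
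$$P_0=P_1+L',$$
where $L'\in\mathcal L_{T_0}$ and $P_1\in\mathcal C_T$ for every integer $T\ge T_0$.

The term $L'$ has the wrong sign to be produced by the epidemic, so we absorb it into the prices. Choose $p>0$ such that $pe^{-\theta t}$ dominates both weights of $L'$. Then
$$p\langle v_1\rangle-p\langle v_2\rangle-L'(v)=\int_0^\infty(b_1v_1-b_2v_2)\,dt$$
with nonnegative integrable $b_1,b_2$. This functional is within $\varepsilon/3$ of some $L''\in\mathcal L_T$ with $T\ge T_0$. Thus $P$ is within $2\varepsilon/3$ of
$$
(P_1-L'')+p\langle v_1\rangle-p\langle v_2\rangle .
$$
By Lemma 3.6, $P_1-L''\in\mathcal C_T$. It is therefore within $\varepsilon/3$ of $\kappa\langle I\rangle-C$, for suitable data and a constant $C$. Taking $p_1=p_2=p$ in (2.2) completes the proof. ∎

**Proof of Corollary 2.7.** Put $\tau:=N+1$ and apply Theorem 2.6 to
$$
P(v):=\min\Big\{1,\ 2\max_{0\le j\le N}\Big|\int_j^{j+1}\big(v_1(t+\tau)-v_2(t)\big)\,dt\Big|\Big\}.
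$$
Since $0\le P\le1$, item (i) holds.

The strategy that plays $0$ until time $\tau$ and $v_2(t-\tau)$ afterwards is non-anticipating and gives $P=0$. This bounds $V$ and $\sup_{v_2}\inf_{v_1}\mathcal F$. Given a non-anticipating $\mathcal S_2$, the control equal to $0$ until time $\tau$ and to $\mathcal S_2(0)(t-\tau)$ afterwards also gives $P=0$. This bounds $U$ and proves (ii).

Now let $\mathcal S_1$ and $\pi$ be as in Definition 2.1. Identify $w\in[0,1]^{N+1}$ with the control equal to $w_j$ on $(j,j+1)$ and to $0$ after time $\tau$. By the Borsuk–Ulam theorem, there is a point $w$ on the boundary of the cube with $\pi(w)=\pi(\mathbf 1-w)$. So $\mathcal S_1$ answers $w$ and $\mathbf 1-w$ in the same way after time $\tau$.

Some coordinate $w_j$ equals $0$ or $1$. The mean of the common answer over $(\tau+j,\tau+j+1)$ is then at distance at least $\frac12$ from $w_j$ or from $1-w_j$. Hence $P=1$ for one of the two controls, which proves (iii).

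Applied to constant strategies, (iii) gives
$$\inf_{v_1}\sup_{v_2}\mathcal F\ge C+1-\varepsilon>C+\varepsilon\ge\sup_{v_2}\inf_{v_1}\mathcal F,$$
so there is no saddle point. ∎
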